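\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title{Greedy Thresholds in Orthogonal Greedy Learning:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $\delta$-thresholding orthogonal greedy learning scheme ($\delta$-TOGL) accepts any atom whose normalized correlation with the residual exceeds $\delta$. Xu, Lin, Zeng, Liu and Xu stated a generalization bound for it with a bias of order $\delta^2$. We show that this statement is false: noise of standard deviation $\sigma$ can force an error of order $\sigma\delta$. We then give a short, self-contained proof of the corrected bound, in which this extra term has the best possible order. The only probabilistic inequality in the proof is Markov's. The same proof gives the bias $\delta^2$ and the announced rate $m^{-1/2}(\log m)^2$ at every noise level, once one line of the algorithm is changed.
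\end{abstract}

\begin{IEEEkeywords}
Supervised learning, orthogonal greedy learning, greedy criterion, termination rule, symmetrization.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{S}{upervised} learning with a dictionary estimates a regression function from $m$ samples by a linear combination of $n$ given functions, called atoms. Greedy schemes build the combination one atom at a time. Orthogonal greedy learning (OGL) takes the atom most correlated with the residual and refits by least squares. With a suitable number of iterations it attains the rate $m^{-1/2}$, up to logarithms, for targets with summable coefficients \cite{BCDD}.

Xu et al.\ \cite{XLZLX}, continuing \cite{XLZX} and adapting a method of Temlyakov \cite{Tem}, proposed to accept any atom whose correlation passes a threshold $\delta$, and to let $\delta$ also decide when to stop. Their main theorem \cite[Theorem IV.1]{XLZLX} concerns the output $f_{\bf z}^\delta$ of this scheme, $\delta$-TOGL. In the notation of Section II, it asserts for $0<\delta\le1/2$ that, with probability at least $1-t$,
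\begin{equation}\label{claim}
\mathcal E(\pi_Mf_{\bf z}^\delta)-\mathcal E(f_\rho)\le C\mathcal B^2\Big(\frac{\log m\,\log(1/\delta)\,\log(2/t)}{m\delta^2}+\delta^2+n^{-2r}\Big),
\end{equation}
where $C$ depends only on $M$ and the input dimension $d$.

\subsection{Motivations of a new proof}

The argument in \cite{XLZLX} imports most of its work. It takes an iteration count from \cite{Tem}, an auxiliary relaxed greedy sequence with its approximation and deviation estimates from \cite{LRSX}, and a uniform deviation bound from \cite{XLFL}. The last is the hard part, because the least squares coefficients are not controlled. The usual route to such a bound \cite{LBW,BCDD} combines a ratio-type deviation inequality with covering numbers obtained from the VC dimension \cite[Chapters 9 and 11]{GKKW}. A later route uses offset Rademacher processes \cite{LRS}, through symmetrization, contraction and again covering numbers. We look for an argument that needs none of these estimates.

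There is also a gap. Lemma A.2 of \cite{XLZLX} bounds the training error of $f_{\bf z}^\delta$ by \emph{twice} that of a comparison function, plus $O(\delta^2)$. The next step uses it as if the factor were one. The discarded quantity contains the variance of the noise, and the conclusion does not survive.

\subsection{Our contributions}

$\bullet$ We disprove Eq.~(\ref{claim}), by an example with an orthonormal dictionary that works for every way of choosing among the admissible atoms (Theorem \ref{lower}). The theorem therefore cannot be proved as printed, and what we prove is a corrected statement.

$\bullet$ For the unchanged algorithm, and under the hypotheses of \cite{XLZLX}, we prove the bound with the additional term $\mathcal B\sigma\delta$, whose order the example shows to be necessary (Theorem \ref{main}(a)). Two smaller corrections, for very small $\mathcal B$ and very large $n$, are also shown to be needed. The constant is absolute and $\log(2/t)$ enters additively.

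$\bullet$ We remove the additional term by letting the algorithm lower its threshold where it would have stopped for want of an atom (Theorem \ref{main}(b)). This requires no new parameter and no knowledge of the noise.

$\bullet$ We replace the empirical process theory by one observation (Lemma \ref{product}). The product $\prod_i(1+\varphi(z_i)-\varphi(z_i'))$ averages to exactly $1$ over the exchanges $z_i\leftrightarrow z_i'$, and the second sample can be integrated out of it exactly. When $\varphi$ is the exponential of a negative multiple of the excess loss, this gives the sample error directly. We use no Bernstein or ratio-type inequality, no contraction principle, no packing theorem and no auxiliary greedy sequence.

Several ingredients are borrowed. The double sample is due to Vapnik and Chervonenkis \cite{VC}. The closest argument to Lemma \ref{product} that we know is Catoni's \cite{Cat}, which bounds exponential moments by averaging over exchanges and then integrates out the second sample. Products of this shape are used to estimate a single mean by betting \cite{WR}, and exponentiating the excess loss is a standard device for fast rates \cite{vE}. The count of sign patterns is classical \cite{Cov}. The deterministic analysis of the unchanged algorithm is that of \cite{Tem,XLZLX}, which we reprove. Shrinking a gap estimate after a failed search comes from lazy conditional gradients and blended matching pursuit \cite{BPZ,CP}, and a related update of a lower bound appears in \cite{HK}.

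\subsection{Organization}

Section II fixes the notation. Section III shows how the greedy threshold fails under noise. Section IV states the corrected theorem, and Section V concludes. All proofs are in the Appendix.

\section{Preliminaries}

\subsection{Statistical learning theory}

Let $z_i=(x_i,y_i)$, $1\le i\le m$, be independent draws from a distribution $\rho$ on $Z=X\times[-M,M]$, where $X\subset\mathbb R^d$, and write ${\bf z}=(z_i)_{i=1}^m$. The generalization error $\mathcal E(f)=\int(f(x)-y)^2d\rho$ and the regression function $f_\rho(x)=\mathbb E[y\mid x]$ satisfy
\[
\mathcal E(f)-\mathcal E(f_\rho)=\|f-f_\rho\|_\rho^2,
\]
where $\|\cdot\|_\rho$ is the $L^2$ norm for the law of $x$. The noise level is $\sigma:=\mathcal E(f_\rho)^{1/2}\le M$. Truncation is denoted by $\pi_Mu=\max\{-M,\min\{M,u\}\}$. We set $\langle f,g\rangle_m=\frac1m\sum_if(x_i)g(x_i)$, with norm $\|\cdot\|_m$; inside these symbols $y$ stands for the vector $(y_i)$.

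\subsection{Greedy learning}

The dictionary $\mathcal D_n=\{g_1,\dots,g_n\}$ is a fixed set of measurable functions with $|g_j|\le1$. As in \cite{XLZLX}, the condition $f_\rho\in\mathcal L^r_{1,\mathcal D_n}$, with $r>0$ and constant $\mathcal B$, means that there is a function $h$ with
\begin{equation}\label{prior}
h=\sum_{j=1}^na_jg_j,\qquad\sum_{j=1}^n|a_j|\le\mathcal B,\qquad\sup_X|f_\rho-h|\le\mathcal Bn^{-r}.
\end{equation}

An orthogonal greedy scheme starts from $f_0=0$. After $k$ selections, $f_k$ minimizes $\|y-f\|_m$ over the span of the selected atoms, and the residual $r_k=y-f_k$ is orthogonal to that span. Only atoms with $\langle r_k,g\rangle_m\ne0$ will be selected, so the selected atoms are linearly independent on the sample and $f_k$ is unique. When several atoms are admissible, any measurable rule may choose among them. Randomized rules are covered by conditioning on the random seed.

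\section{Greedy criterion under noise}

In \cite{XLZLX}, an atom $g$ is \emph{active} if
\[
|\langle r_k,g\rangle_m|>\delta\|r_k\|_m.
\]
The scheme $\delta$-TOGL selects active atoms until none is left or $\|r_k\|_m\le\delta\|y\|_m$.

With noisy data and a large sample, $\|r_k\|_m$ does not fall much below $\sigma$. Coefficients smaller than about $\sigma\delta$ then go unnoticed. A target with $\mathcal B\le1$ can have about $1/(\sigma\delta)$ of them, and their squares add up to about $\sigma\delta$. This is the familiar worst case for thresholding on an $\ell^1$ ball \cite{DJ}. The following theorem makes it precise.

\begin{theorem}\label{lower}
Let $0<\delta\le1/2$, $0<\sigma\le1/4$ and $n\ge1/(\sigma\delta)$. There are a distribution with $d=M=1$ and noise level $\sigma$, and an orthonormal dictionary of $n$ atoms with values $\pm1$, such that Eq.~(\ref{prior}) holds with $\mathcal B=1$ for every $r$, and the following is true. With probability at least $1-4n\exp(-m\sigma^4\delta^2/72)$, every iterate $f_k$ of every run of $\delta$-TOGL satisfies
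\[
\mathcal E(\pi_Mf_k)-\mathcal E(f_\rho)\ge\sigma\delta/16.
\]
\end{theorem}

Fix $r$, and take $\sigma=1/4$, the recommended threshold $\delta=m^{-1/4}$, and $n=\lceil m^a\rceil$ with $a=\max\{1,1/(4r)\}$. The error is then at least $m^{-1/4}/64$ with probability tending to one. The right side of Eq.~(\ref{claim}) with $t=1/2$ is $O(m^{-1/2}(\log m)^2)$. Hence Eq.~(\ref{claim}) is false. Since all iterates are affected, so is \cite[Theorem III.1]{XLZLX}, which asserts the same bound for a suitably chosen iterate.

Eq.~(\ref{claim}) has two smaller defects. To see them, let $y$ be a fair sign independent of $x$, so that $f_\rho=0$.

First, the whole bound cannot be proportional to $\mathcal B^2$. With the single atom $g\equiv1$, odd $m$ and $\delta<1/m$, the output is the nonzero sample mean, although $\mathcal B=0$.

Second, the size of the dictionary must enter. Let $x$ be uniform on $m^2$ points and let the dictionary consist of all functions with values $\pm1$. With probability at least $1/2$ the inputs are distinct, and then a most correlated atom interpolates the data. Selecting it gives error $1$, while the right side of Eq.~(\ref{claim}) tends to zero for $\mathcal B=1$, $t=1/4$ and $\delta=m^{-1/4}$.

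\section{$\delta$-thresholding orthogonal greedy learning}

Algorithm 1 describes two schemes. In version (a), $v$ stays zero and $\Delta=\|r_k\|_m^2$. This is the $\delta$-TOGL of \cite{XLZLX}, with the convention that the output is $0$ if no atom is active at the start. In version (b), $v$ records the part of the training error that the scheme no longer tries to remove.

\begin{algorithm}[H]
\caption{$\delta$-TOGL (a) and continued $\delta$-TOGL (b)}
\begin{algorithmic}
\STATE \textbf{Step 1 (Initialization).} Set $k=0$, $f_0=0$, $r_0=y$ and $v=0$.
\STATE \textbf{Step 2 (Termination rule).} Put $\Delta=\|r_k\|_m^2-v$. If $\Delta\le\delta^2\|y\|_m^2$, stop.
\STATE \textbf{Step 3 (Selection and projection).} If some atom satisfies $|\langle r_k,g\rangle_m|>\delta\sqrt\Delta$, select any such atom, compute $f_{k+1}$ and $r_{k+1}$, increase $k$ by one and go to Step 2.
\STATE \textbf{Step 4 (No active atom).} In version (a), stop. In version (b), replace $v$ by $v+\Delta/2$ and go to Step 2.
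\STATE \textbf{Output.} $f_{\bf z}^\delta=f_k$.
\end{algorithmic}
\end{algorithm}

Version (b) agrees with version (a) until the latter stops. Both select at most
\[
K:=\lceil2\delta^{-2}\log(1/\delta)\rceil
\]
atoms (Lemma \ref{greedy}), and both may take the first active atom they meet. Since Step 4 halves $\Delta$, version (b) makes at most $\lceil2\log_2(1/\delta)\rceil$ unsuccessful scans of the dictionary.

\begin{theorem}\label{main}
Let $0<t<1$ and $0<\delta\le1/2$, and assume Eq.~(\ref{prior}). Put
\[
R=M^2\,\frac{\delta^{-2}\log(1/\delta)\log(2mn)+\log(2/t)}{m}+(M^2+\mathcal B^2)\delta^2+\mathcal B^2n^{-2r}.
\]
With the absolute constant $C=2000$, each of the following holds with probability at least $1-t$.
\begin{itemize}
\item[(a)] For $\delta$-TOGL, $\ \mathcal E(\pi_Mf_{\bf z}^\delta)-\mathcal E(f_\rho)\le C(R+\mathcal B\sigma\delta)$.
\item[(b)] For continued $\delta$-TOGL, $\ \mathcal E(\pi_Mf_{\bf z}^\delta)-\mathcal E(f_\rho)\le CR$.
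\end{itemize}
\end{theorem}

To compare with Eq.~(\ref{claim}), exclude the two smaller defects by assuming $\mathcal B\ge1$, $m\ge2$ and, as in \cite{BCDD}, $n\le m^a$. Then $R$ is at most the right side of Eq.~(\ref{claim}), with a constant depending only on $M$ and $a$.

Part (a) thus proves Eq.~(\ref{claim}) for the original algorithm when $\sigma\le\delta$, which includes noiseless data, and also when $m\delta^3\le1$. In general, Theorem \ref{lower} shows that the order $\sigma\delta$ of the extra term cannot be reduced. Part (b) proves Eq.~(\ref{claim}) for the continued algorithm, for all $\delta$ and all noise levels. If also $n\ge m^{1/(4r)}$, part (a) gives the rate $O(m^{-1/3}(\log m)^2)$ at $\delta=m^{-1/3}$, and part (b) gives $O(m^{-1/2}(\log m)^2)$ at $\delta=m^{-1/4}$.

\section{Conclusion and further discussions}

Firstly, a threshold measured against the whole residual is measured mostly against noise, and it leaves a bias of order $\sigma\delta$. Secondly, the main idea of \cite{XLZLX} remains valid: once the termination rule is amended, arbitrary active atoms and a single parameter achieve the rate of OGL up to logarithms. Thirdly, the sample error needs only an averaging identity and a count of sign patterns. Lemma \ref{sample} uses nothing about the estimator except its number of atoms, so it applies to other sparse schemes as well.

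Theorem \ref{lower} treats each threshold separately. We have not determined whether $m^{-1/3}$ is the best rate that the original algorithm can guarantee with an optimally tuned $\delta$.

\appendices
\section{Proofs}

\subsection{Proof of Theorem \ref{main}}

Dividing $y$ by $M$, we may assume $M=1$; write $\pi=\pi_1$. Take $h$ from Eq.~(\ref{prior}) and put $\epsilon=\mathcal Bn^{-r}$. The error to be bounded never exceeds $4$, so we may assume $\epsilon\le1$. Then $|h|\le2$.

Let $P$ and $P_m$ denote averages over $\rho$ and over the sample, and let
\[
\ell_f(z)=(f(x)-y)^2-(f_\rho(x)-y)^2,\qquad\text{so that}\quad P\ell_f=\|f-f_\rho\|_\rho^2.
\]
We split the error into approximation, hypothesis and sample errors:
\begin{equation}\label{decomp}
\mathcal E(\pi f_{\bf z}^\delta)-\mathcal E(f_\rho)=4\mathcal A+4\mathcal P+\mathcal S,
\end{equation}
where
\[
\mathcal A=P_m\ell_h,\qquad\mathcal P=\|y-f_{\bf z}^\delta\|_m^2-\|y-h\|_m^2,\qquad\mathcal S=P\ell_{\pi f_{\bf z}^\delta}-4P_m\ell_{f_{\bf z}^\delta}.
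\]

Put $L=\log(3/t)$. We use Markov's inequality in this form: if $\mathbb Ee^U\le N$, then $U\le\log N+L$ with probability at least $1-t/3$.

If $|f|\le2$, then $|\ell_f|\le9$ and $|\ell_f|=|f-f_\rho|\,|f+f_\rho-2y|\le5|f-f_\rho|$. Hence $w=\ell_f/50$ satisfies $|w|\le1/5$ and $P(w^2)\le\frac12Pw$. Since $e^u\le1+u+u^2$ for $|u|\le1$,
\begin{equation}\label{mgf}
Pe^{w}\le1+\tfrac32Pw,\qquad Pe^{-w}\le1-\tfrac12Pw.
\end{equation}

We begin with the terms that involve only fixed functions.

\begin{lemma}\label{fixed}
Each of the bounds $\mathcal A\le\frac32\epsilon^2+50L/m$ and $\|y-f_\rho\|_m^2\le2\sigma^2+4L/m$ holds with probability at least $1-t/3$.
\end{lemma}

\begin{proof}
For $w=\ell_h/50$, independence and Eq.~(\ref{mgf}) give $\mathbb Ee^{mP_mw}\le e^{3mPw/2}$, and $Pw\le\epsilon^2/50$. For $u=(y-f_\rho(x))^2/4\in[0,1]$ we have $e^u\le1+2u$, so $\mathbb Ee^{mP_mu}\le e^{m\sigma^2/2}$. Apply Markov's inequality to each.
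\end{proof}

The hypothesis error is bounded deterministically.

\begin{lemma}\label{greedy}
Both versions of Algorithm 1 stop, and select at most $K$ atoms. Moreover,
\[
\mathcal P\le2\mathcal B\delta\|y-h\|_m+(\mathcal B^2+1)\delta^2\ \text{ in version (a)},\qquad\mathcal P\le(2\mathcal B^2+1)\delta^2\ \text{ in version (b)}.
\]
\end{lemma}

\begin{proof}
Since $\|g\|_m\le1$, selecting $g$ lowers $\|r_k\|_m^2$ by at least $\langle r_k,g\rangle_m^2>\delta^2\Delta$. Updating $v$ halves $\Delta$. So each return to Step 2 replaces $\Delta$ by at most $(1-\delta^2)\Delta$. Initially $\Delta=\|y\|_m^2$, and $(1-\delta^2)^K\le\delta^2$, so there are at most $K$ returns.

Whenever Step 4 is reached, $\Delta>0$ and no atom is active. As $\langle r_k,f_k\rangle_m=0$,
\begin{equation}\label{dual}
\|r_k\|_m^2=\langle r_k,y-h\rangle_m+\langle r_k,h\rangle_m\le\|r_k\|_m\|y-h\|_m+\mathcal B\delta\sqrt\Delta.
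\end{equation}
In version (a), $\sqrt\Delta=\|r_k\|_m$. Stopping in Step 4 gives $\|r_k\|_m\le\|y-h\|_m+\mathcal B\delta$, and stopping in Step 2 gives $\|r_k\|_m\le\delta$. Squaring proves the claim.

In version (b), Eq.~(\ref{dual}) and $2ab\le a^2+b^2$ give $\|r_k\|_m^2\le\|y-h\|_m^2+2\mathcal B\delta\sqrt\Delta$. The updated value of $v$ is therefore
\[
\|r_k\|_m^2-\Delta/2\le\|y-h\|_m^2+2\mathcal B\delta\sqrt\Delta-\Delta/2\le\|y-h\|_m^2+2\mathcal B^2\delta^2.
\]
The initial value $v=0$ obeys the same bound, and at termination $\|r_k\|_m^2\le v+\delta^2$.
\end{proof}

The next lemma takes the place of the uniform deviation inequality.

\begin{lemma}\label{product}
Let $\Phi$ be a class of functions $Z\to[\frac12,\frac32]$ with at most $N$ distinct restrictions to any $2m$ points. If $\varphi_{\bf z}\in\Phi$ is chosen measurably from the sample, then
\[
\mathbb E\prod_{i=1}^m\big(1+\varphi_{\bf z}(z_i)-P\varphi_{\bf z}\big)\le N.
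\]
\end{lemma}

\begin{proof}
Let ${\bf z}'$ be an independent copy of ${\bf z}$, and let $G=\prod_i(1+\varphi_{\bf z}(z_i)-\varphi_{\bf z}(z_i'))$. Integrating over ${\bf z}'$ shows that the left side is $\mathbb EG$. For $s\in\{\pm1\}^m$, let $G_s$ be the value of $G$ after exchanging $z_i$ and $z_i'$ wherever $s_i=-1$, the function being chosen anew. Then $\mathbb EG_s=\mathbb EG$. Fix the $2m$ points, and let $\Phi_0\subset\Phi$ contain one function for each restriction to them. All factors below are nonnegative, so
\[
2^{-m}\sum_sG_s\le\sum_{\varphi\in\Phi_0}2^{-m}\sum_s\prod_{i=1}^m\big(1+s_i(\varphi(z_i)-\varphi(z_i'))\big)=\sum_{\varphi\in\Phi_0}1\le N.
\]
Take expectations.
\end{proof}

\begin{lemma}\label{sample}
With probability at least $1-t/3$, $\ \mathcal S\le\big(200K\log(5nm^2)+200L+20\big)/m$.
\end{lemma}

\begin{proof}
Let $Q(u)=\lfloor m\,\pi(u)\rfloor/m$. Let $\Phi$ consist of the functions $\exp(-\ell_{Q\circ f}/50)$, where $f$ is a linear combination of at most $K$ atoms. Their values lie in $[e^{-1/5},e^{1/5}]\subset[\frac12,\frac32]$.

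We first count restrictions. The truth values of $p$ affine inequalities divide $\mathbb R^k$ into at most $(p+1)^k$ nonempty cells. This is clear if $p=0$ or $k=0$. Otherwise, the cells of the first $p-1$ inequalities are convex, so the last inequality splits only cells that meet its boundary hyperplane. Induction gives at most $p^k+p^{k-1}\le(p+1)^k$ cells. Now $Q(u)$ is determined by the $2m$ comparisons $u\ge j/m$, for integers $-m<j\le m$. For each of the $n^K$ lists of $K$ atoms, the values of $Q\circ f$ at $2m$ points are thus determined by $4m^2$ affine inequalities in the coefficients of $f$. So Lemma \ref{product} applies with $N=(5nm^2)^K$.

Take $w=\ell_{Q\circ f_{\bf z}^\delta}/50$ and $\varphi=e^{-w}\in\Phi$. By Eq.~(\ref{mgf}), the bound $\varphi\le\frac32$, and $1+u/3\ge e^{u/4}$ on $[0,1]$,
\[
1+\varphi(z)-P\varphi\ \ge\ \varphi(z)+\tfrac12Pw\ \ge\ \varphi(z)\big(1+\tfrac13Pw\big)\ \ge\ e^{Pw/4-w(z)}.
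\]
Lemma \ref{product} now gives $\mathbb Ee^{m(Pw/4-P_mw)}\le N$. By Markov's inequality, with probability at least $1-t/3$,
\[
P\ell_{Q\circ f_{\bf z}^\delta}-4P_m\ell_{Q\circ f_{\bf z}^\delta}\le200(\log N+L)/m.
\]
Finally, $|\ell_{Q\circ f}-\ell_{\pi f}|\le4/m$ and $\ell_{\pi f}\le\ell_f$ for every $f$, so $\mathcal S$ exceeds the left side by at most $20/m$.
\end{proof}

With probability at least $1-t$, the three bounds of Lemmas \ref{fixed} and \ref{sample} hold together. Eq.~(\ref{decomp}) then gives
\[
\mathcal E(\pi f_{\bf z}^\delta)-\mathcal E(f_\rho)\le4\mathcal P+6\epsilon^2+\frac{200K\log(5nm^2)+400L+20}{m}.
\]
In version (b), $\mathcal P\le(2\mathcal B^2+1)\delta^2$. In version (a), we insert $\|y-h\|_m\le\sqrt2\,\sigma+2\sqrt{L/m}+\epsilon$ into Lemma \ref{greedy} and use $2ab\le a^2+b^2$ to get
\[
\mathcal P\le3\mathcal B\sigma\delta+(3\mathcal B^2+1)\delta^2+\epsilon^2+4L/m.
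\]
Since $K\le3\delta^{-2}\log(1/\delta)$, $\log(5nm^2)\le3\log(2mn)$ and $L\le2\log(2/t)$, both parts of Theorem \ref{main} follow. \qed

\subsection{Proof of Theorem \ref{lower}}

Let $x$ be uniform on a set $X$ of $2^{n-1}$ real numbers, labelled by the vectors in $\{\pm1\}^{n-1}$. For $j<n$, let $g_j(x)$ be the $j$th coordinate of the label, and let $g_n\equiv1$. These atoms are orthonormal. Put $q=\lceil1/(2\sigma\delta)\rceil$. Since $1/(2\sigma\delta)\ge4$, we have $q+1\le1/(\sigma\delta)\le n$. With a fair sign $\xi$ independent of $x$, define
\[
f_\rho=\frac12+\frac1{4q}\sum_{j=1}^qg_j,\qquad y=f_\rho(x)+\sigma\xi.
\]
Then $0\le y\le1$, and Eq.~(\ref{prior}) holds with $h=f_\rho$ and $\mathcal B=1$. Also, for $j<n$,
\[
\mathbb Ey=\tfrac12,\qquad\mathbb Ey^2\ge\tfrac14+\sigma^2,\qquad\mathbb Eg_j=0,\qquad0\le\mathbb E(yg_j)\le\frac1{4q}\le\frac{\sigma\delta}2.
\]

Let $\eta=\sigma^2\delta/6$. By Hoeffding's inequality \cite{Hoe}, the mean of $m$ independent copies of a variable with values in $[-1,1]$ differs from its expectation by more than $\eta$ with probability at most $2e^{-m\eta^2/2}$. With the stated probability, therefore, the sample means of the $2n$ variables $y$, $y^2$, $g_j$, $yg_j$ ($j<n$) are all within $\eta$ of their expectations. Assume this, and let $\bar y\in[0,1]$ be the sample mean of $y$. For $c\in\{0,\bar y\}$ and $j<n$,
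\[
\|y-c\|_m^2\ge\|y\|_m^2-\bar y^2\ge\sigma^2-3\eta\ge\tfrac34\sigma^2,
\]
and hence
\[
|\langle y-c,g_j\rangle_m|\le\tfrac12\sigma\delta+2\eta\le\tfrac34\sigma\delta\le\delta\|y-c\|_m.
\]
So no $g_j$ with $j<n$ is active for the residual $y$ or for the residual $y-\bar y$.

The atom $g_n$ is active at the start, because $\|y\|_m^2\le\bar y$ and $\bar y>1/4$ give $\langle y,g_n\rangle_m=\bar y>\frac12\|y\|_m$. Every run therefore selects $g_n$, obtains $f_1=\bar y$, and stops. Both iterates are constants in $[0,1]$, and every constant $c$ satisfies
\[
\|c-f_\rho\|_\rho^2\ge\frac{q}{(4q)^2}=\frac1{16q}\ge\frac{\sigma\delta}{16}.
\]
This proves Theorem \ref{lower}. \qed

\end{document}
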